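# A (1/2 − ε)-Approximation for Tracking Core Items in Data Streams with Gradual Probabilistic Decays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the *core items tracking* (CIT) problem, each stream item takes part in the analysis with a probability that falls with its age. The task is to maintain $k$ items of maximum expected utility under a monotone submodular function. Zhao et al. (ICDE 2020) obtained the ratio $1/2-\epsilon$ at a cost linear in the item lifetime, and $1/4-\epsilon$ with a faster algorithm. We show that this loss can be avoided. For exponential decays with $r$ distinct rates, our algorithm ASCIT maintains a $(1/2-\epsilon)$-approximation at all times, with high probability. It stores $O(rk\epsilon^{-2}\log(k/\epsilon))$ items, regardless of the lifetimes, the utility values and the stream length. For fixed $\epsilon$ and large $k$, both guarantees are optimal: any constant-factor algorithm that outputs only stored items must store $\Omega(rk\log k)$ of them, and beating $1/2$ takes memory linear in the lifetime. Given a positive lower bound on the optimum, ASCIT also handles arbitrary item-specific exponential, log-convex and convex decays. Its storage then grows logarithmically with the lifetime and with the spread of utility values.**

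## I. Introduction

A summary of a data stream should favor fresh items without forgetting valuable old ones. Zhao, Wang, Tao, Zhang and Lui [1] formalized this through the *probabilistic-decaying stream* (PDS) model, in which an item $e$ of age $x$ is active with probability $h_e(x)$. Their *core items tracking* (CIT) problem asks, at every time, for at most $k$ items whose active part has the largest expected utility.

For exponential decays with item-specific rates, they gave two algorithms. PDCIT runs one insertion-only algorithm for each of the next $L$ time steps, where $L$ bounds the lifetimes, and has ratio $1/2-\epsilon$. Their main algorithm, PDCIT+, removes the factor $L$ by killing instances with similar outputs, and has ratio $1/4-\epsilon$ [1, Theorems 5 and 6]. Its analysis assumes an oracle that can restore killed instances. Both analyses assume that an average over $n$ samples is accurate on all sets.

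In this work, we obtain the ratio of the slow algorithm at polylogarithmic cost, without either assumption. We round each decaying function to a step function whose steps end at multiples of powers of two. Different items then share their endpoints, so few instances are needed and none has to be killed early.

This rounding stops once an item's probability is below $\epsilon/k$. Such an item may still be valuable, but we show that its contribution is almost additive. It can therefore be handled by a separate structure that only compares weights. We call the resulting algorithm ASCIT, for aligned-segment CIT.

Table I compares the guarantees. There, $\Lambda$ is the ratio of the largest to the smallest decay rate, $v$ is a known lower bound on the optimum, and $\Delta v$ bounds the utility of a single item.

**Table I.** Exponential decays, fixed $\epsilon$, $k\ge2$. One gain estimate costs $O(n)$ oracle calls.

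| algorithm | ratio | space | gain estimates per item |
|---|---|---|---|
| PDCIT [1] | $1/2-\epsilon$ | $O(Lnk\log k)$ | $O(L\log k)$ |
| PDCIT+ [1], with restoring oracle | $1/4-\epsilon$ | $O(nk\log^2k)$ | $O(\log^2k)$ |
| ASCIT, $r$ distinct rates | $1/2-\epsilon$ | $O(rk\log k+n)$ | $O(r\log k)$ |
| ASCIT, any rates, optimum $\ge v$ | $1/2-\epsilon$ | $O(k\log k\log2\Lambda+k\log2\Delta+n)$ | $O(\log k\log2\Lambda)$ |

The bounds of PDCIT+ are quoted as stated in [1] and do not involve the rates. Ours do, and we prove that no bound in $k$ and $\epsilon$ alone can hold for the number of stored items. Our contributions are as follows.

- We give a $(1/2-\epsilon)$-approximation for exponential decays with $r$ distinct rates that stores $O(rk\epsilon^{-2}\log(k/\epsilon))$ items. Given a lower bound on the optimum, it extends to all *gradual* decays. This class includes polynomial, Gaussian and linear decays, but gives no useful bound for sliding windows. (Sections II and IV–VI)
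- We prove the guarantee for the true expected utility, with high probability at all times simultaneously. For fixed $\epsilon$, a logarithmic sample size $n$ suffices. (Sections III and VI)
- We prove that, for large $k$, every constant ratio requires $\Omega(rk\log k)$ stored items. We also deduce from a known result that the ratio $1/2$ is optimal. (Section VII)

## II. Preliminaries

### A. Notations

**Data Stream.** Item $e$ arrives at an integer time $t_e\ge1$, and several items may share a time. Each arrival is treated as a distinct item. The set of items that have arrived by time $t$ is $\mathcal D_t$.

**Utility Function.** The function $f$ is monotone and submodular with $f(\emptyset)=0$, and is accessed through a value oracle. We write $f(e)=f(\{e\})$ and $\delta(e|S)=f(S\cup\{e\})-f(S)$.

**Expected Utility.** For a vector $q$ of probabilities, let $R_q(S)$ contain each $e\in S$ independently with probability $q_e$. Put $G_q(S)=\mathbb E f(R_q(S))$. If $S=\{s_1,s_2,\dots\}$ and $S_{<i}=\{s_1,\dots,s_{i-1}\}$, telescoping gives

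$$G_q(S)=\sum_i q_{s_i}\,\mathbb E\,\delta\big(s_i\,|\,R_q(S_{<i})\big).\tag{1}$$

**Lemma 1.** *$G_q$ is normalized, monotone and submodular, and is non-decreasing in $q$. Moreover, $G_{cq}(S)\ge c\,G_q(S)$ for $c\in[0,1]$.*

*Proof.* $G_q$ is an average of functions $S\mapsto f(S\cap R)$, each of which has the first three properties. If $q'\le q$, the random sets can be coupled so that $R_{q'}\subseteq R_q$, which gives monotonicity in $q$. Under this coupling with $q'=cq$, submodularity shows that each term of (1) for $cq$ is at least $c$ times the term for $q$. ∎

### B. Core Items Tracking over PDS

Each item arrives with a non-increasing decaying function $h_e:\mathbb Z_{\ge0}\to[0,1]$. At time $t\ge t_e$, it is active with probability $p(e,t)=h_e(t-t_e)$, independently of the other items. Let $F_t=G_{p(\cdot,t)}$.

**Problem 1** (CIT [1]). *At every time $t$, output a set $S_t\subseteq\mathcal D_t$ with $|S_t|\le k$ whose value $F_t(S_t)$ approximates*
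$$\mathrm{OPT}_t=\max\{F_t(S):S\subseteq\mathcal D_t,\ |S|\le k\}.$$

We measure space by the number of stored items. A stored item carries its timestamp and a description of $h_e$. Computations involving only $h_e$ need no oracle calls.

### C. Gradual Decays

From now on, fix $\epsilon\in(0,1/20]$, and put
$$\eta=\epsilon/k,\qquad K=\ln(1/\eta).$$

**Definition 1** (Gradual Stream). *Let $m$ be a positive integer and $J\subseteq\{1,2,4,\dots\}$ a finite set. A PDS is $(m,J)$-gradual if, for every item $e$ and every age $x$ with $h_e(x)\ge\eta$, we can compute a step $\ell=\ell_e(x)\in J$ such that*
$$x\le m\ell\qquad\text{and}\qquad h_e(x+\ell-1)\ge(1-\epsilon)h_e(x).\tag{2}$$

Our algorithm will not need to know $m$ or $J$. Let $L\ge1$ bound the ages $x$ at which some item has $h_e(x)\ge\eta$.

**Lemma 2.** *The following streams are $(m,J)$-gradual with $|J|\le1+\log_2L$.*

*(a) $h_e(x)=\exp(-\lambda_ex)$ with $\lambda_e>0$, and $m=\lceil2K/\epsilon\rceil$. Here the step depends only on the rate $\lambda_e$. Hence $|J|$ is also at most the number of distinct rates, and at most $2+\log_2\Lambda$.*

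*(b) $h_e>0$ and $-\ln h_e(x)/x^c$ is non-increasing for $x\ge1$, where $c\ge1$ is a constant, and $m=\lceil4cK/\epsilon\rceil$.*

*(c) $h_e$ is convex, and $m=\lceil2k/\epsilon^2\rceil$.*

*Proof.* For $y\ge0$, let $\langle y\rangle$ be the largest power of two not exceeding $\max\{1,y\}$. Then $\langle y\rangle-1\le y\le2\langle y\rangle$. Write $h=h_e$ and $d=\ell-1$, and suppose $h(x)\ge\eta$.

(a) Take $\ell=\langle\epsilon/\lambda_e\rangle$. Then $h(x+d)/h(x)\ge\exp(-\epsilon)\ge1-\epsilon$, and $x\le K/\lambda_e\le2K\ell/\epsilon$.

(b) Take $\ell=\langle\epsilon x/(2cK)\rangle$, so that $x\le m\ell$. If $x=0$, then $d=0$ and (2) holds. Otherwise $\phi=-\ln h$ satisfies $\phi(x)\le K$, and
$$\phi(x+d)-\phi(x)\le K\big((1+d/x)^c-1\big)\le K\big(\exp(\epsilon/(2K))-1\big)\le\epsilon.$$

(c) Take $\ell=\langle\epsilon\eta x\rangle$, so that $x\le m\ell$. Again $x=0$ is immediate. For $x\ge1$, convexity gives
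$$h(x)-h(x+d)\le\frac dx\big(h(0)-h(x)\big)\le\epsilon\eta\le\epsilon h(x).$$

Finally, every step $\ell>1$ is at most $L$. In (a) this holds because $h(\ell)\ge\exp(-\epsilon)\ge\eta$, and in (b) and (c) because $\ell\le x$. ∎

Case (b) with $c=1$ covers every positive log-convex decay, since $\phi$ is then concave with $\phi(0)\ge0$. Examples are polynomial decays and mixtures of exponentials. Gaussian decays have $c=2$.

## III. A Trimmed Monte-Carlo Framework

The gain of an item $e\notin S$ for $G_q$ is $q_e\mathbb EX$, where $X=\delta(e|R_q(S))$. A small sample may miss rare large values of $X$. We therefore ask for a weaker property than closeness to the mean.

**Definition 2** (Reliable Estimate). *A number $\hat g$ is a reliable estimate for $(e,S)$ if $0\le\hat g\le q_e\mathbb EX$ and*
$$q_e\,\mathbb E\min\{X,Y\}\le\hat g+\epsilon^2q_e\,\mathbb EY\tag{3}$$
*for every random variable $Y\ge0$ independent of $X$.*

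The exact gain is reliable. To obtain a reliable estimate from the oracle, draw $n$ fresh independent copies of $X$, using $2n$ oracle calls. Let $\hat T(y)$ be the fraction of copies that exceed $y$, and set
$$\hat g=q_e\int_0^\infty\big(\hat T(y)-\epsilon^2/2\big)_+\,dy.\tag{4}$$
This is $q_e$ times the sample mean after the largest $\epsilon^2/2$ fraction of the sample is set to zero. Trimmed estimates also appear in the submodular matching algorithms of Hajiaghayi et al. [5]. We claim no novelty for trimming itself, and prove the form that we need.

**Lemma 3.** *If $n\ge2\epsilon^{-4}\ln(2/\beta)$, then (4) is reliable with probability at least $1-\beta$.*

*Proof.* Let $T(y)=\Pr[X>y]$. The Dvoretzky–Kiefer–Wolfowitz inequality [6] states that $\Pr[\sup_y|\hat T(y)-T(y)|>u]\le2\exp(-2nu^2)$. Take $u=\epsilon^2/2$. With probability at least $1-\beta$, we have
$$(T-\epsilon^2)_+\le(\hat T-\epsilon^2/2)_+\le T$$
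everywhere. Integrating the right inequality gives $\hat g\le q_e\mathbb EX$. By independence,
$$\mathbb E\min\{X,Y\}=\int_0^\infty T(y)\Pr[Y>y]\,dy\le\int_0^\infty(T(y)-\epsilon^2)_+\,dy+\epsilon^2\mathbb EY.$$
The left inequality now gives (3). ∎

A single reliable estimate can be far below the true gain. The next lemma shows that the total loss is nevertheless small.

**Lemma 4.** *Let $S=\{s_1,\dots,s_j\}$, let $\hat g_i$ be reliable for $(s_i,S_{<i})$, and let $U=\sum_i\hat g_i$. Then*
$$(1-2\epsilon)G_q(S)\le U\le G_q(S).$$
*Let $\theta>0$, and suppose that every item of $O\setminus S$ has a reliable estimate below $\theta$ with respect to some subset of $S$. Then*
$$(1-3\epsilon)G_q(O)\le U+\theta|O|.$$

*Proof.* The bound $U\le G_q(S)$ follows from (1). For the other direction, draw $R=R_q(S)$ and $R'=R_{\epsilon q}(S)$ independently. Put
$$X_i=\delta(s_i|R\cap S_{<i}),\qquad Y_i=\delta(s_i|R'\cap S_{<i}).$$
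Item $s_i$ lies in $R\cup R'$ with probability at most $(1+\epsilon)q_{s_i}$, independently of the earlier items. Its gain over $(R\cup R')\cap S_{<i}$ is at most $\min\{X_i,Y_i\}$. By (3) and (1),
$$G_q(S)\le\mathbb Ef(R\cup R')\le(1+\epsilon)\Big(U+\epsilon^2\sum_iq_{s_i}\mathbb EY_i\Big)=(1+\epsilon)\big(U+\epsilon G_{\epsilon q}(S)\big).$$
Since $G_{\epsilon q}\le G_q$, we get $U\ge(\frac1{1+\epsilon}-\epsilon)G_q(S)\ge(1-2\epsilon)G_q(S)$.

Now write $O'=O\setminus S=\{o_1,o_2,\dots\}$, and let $S^i\subseteq S$ be the set used in the estimate for $o_i$. Draw $R=R_q(S\cup O')$ and put
$$X_i=\delta(o_i|R\cap S^i),\qquad Y_i=\delta(o_i|R\cap O'_{<i}).$$
These two variables are independent because $S$ and $O'$ are disjoint. Hence
$$G_q(O)\le G_q(S\cup O')\le G_q(S)+\sum_iq_{o_i}\mathbb E\min\{X_i,Y_i\}\le G_q(S)+\theta|O|+\epsilon^2G_q(O').$$
Thus $(1-\epsilon^2)G_q(O)\le G_q(S)+\theta|O|$. Multiply by $1-2\epsilon$ and apply the first part. ∎

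## IV. Maintaining Rounded Probabilities

### A. Aligned Segments

For an item $e$, put $b_0=t_e$. As long as $p(e,b_i)\ge\eta$, let $b_{i+1}$ be the smallest multiple of $\ell_e(b_i-t_e)$ that exceeds $b_i$. The process stops, because $J$ is finite and (2) bounds the age.

The intervals $[b_i,b_{i+1})$ are the *segments* of $e$, and $b_1,b_2,\dots$ are its *endpoints*. The last $b_i$ is its *fade time* $z_e$. At a time $\tau\ge t_e$, we call $e$ *bright* if $\tau<z_e$, and *faint* otherwise. For $\tau\in[b_i,b_{i+1})$, define the rounded probability
$$q(e,\tau)=p(e,b_{i+1}-1).$$

**Lemma 5.** *If $e$ is bright at $\tau$, then $(1-\epsilon)p(e,\tau)\le q(e,\tau)\le p(e,\tau)$. If $e$ is faint at $\tau$, then $p(e,\tau)<\eta$. At any time $t$, each step $\ell\in J$ accounts for at most $m+1$ distinct endpoints greater than $t$, over all items of $\mathcal D_t$.*

*Proof.* A segment built with step $\ell$ contains at most $\ell$ time steps. The first claim therefore follows from (2) and the monotonicity of $h_e$. The second follows from the stopping rule.

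An endpoint built with step $\ell$ is a multiple of $\ell$. By (2), it is at most $t_e+(m+1)\ell\le t+(m+1)\ell$. The interval $(t,t+(m+1)\ell]$ contains $m+1$ multiples of $\ell$. ∎

### B. Faint Items and the Reserve

A faint item cannot simply be dropped, since $f(e)$ may be very large. Define the *weight* of any item, bright or faint, by
$$w_t(e)=\min\{p(e,t),\eta\}\,f(e),$$
and let $w_t(B)=\sum_{e\in B}w_t(e)$. Weights do not increase with time. For a faint item, $w_t(e)=F_t(\{e\})$.

**Lemma 6.** *Let $S,B\subseteq\mathcal D_t$ be disjoint with $|B|\le k$, and let $q_e\le p(e,t)$ for $e\in S$. Then*
$$F_t(S\cup B)\ge\frac{G_q(S)+w_t(B)}{1+\epsilon}.$$

*Proof.* Let $q'$ equal $q$ on $S$ and $\min\{p(\cdot,t),\eta\}$ on $B$. Put $H=G_{q'}(S\cup B)$, so that $H\le F_t(S\cup B)$. Add the items of $B$ to $S$ one at a time. When $u$ is added to the current set $A$, the value of $G_{q'}$ rises by
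$$q'_u\,\mathbb E\big[f(R_{q'}(A)\cup\{u\})-f(R_{q'}(A))\big]\ge q'_u\big(f(u)-G_{q'}(A)\big)\ge w_t(u)-\eta H.$$
Summing gives $H\ge G_q(S)+w_t(B)-\epsilon H$. ∎

It is thus enough to store substitutes of nearly the same weight.

**Definition 3** (Reserve). *A reserve with floor $v\ge0$ is a stored set $P\subseteq\mathcal D_t$ with the following property at every time $t$. For every set $O$ of at most $k$ faint items and every set $S$ of at most $k$ bright items, some $B\subseteq P\setminus S$ satisfies*
$$|B|\le|O|\qquad\text{and}\qquad w_t(B)\ge(1-\epsilon)w_t(O)-\epsilon v.$$

**Lemma 7.** *The following reserves can be maintained with one oracle call per item.*

*(a) For exponential decays with $r$ distinct rates, a reserve with floor $0$ and at most $r(m+2)k$ items.*

*(b) For any gradual stream and any given $v>0$, a reserve with floor $v$ and $O(k\epsilon^{-1}\log2\Delta)$ items, where $\Delta=\max\{1,\sup_ef(e)/v\}$.*

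*Proof.* (a) Bright items with the same rate and the same fade time form a bucket. The faint items of each rate form one more bucket. By Lemma 5, there are at most $m+2$ buckets per rate.

In each bucket, keep the $k$ items with the largest $p(e,t)f(e)$. When a bucket fades, merge it into the faint bucket of its rate and again keep the best $k$. Among items of one rate, this order does not change with $t$. So $P$ contains $|O|$ faint items of maximum total weight. They avoid $S$, whose items are bright.

(b) Consider the levels $y_i=(1+\epsilon)^i\eta v$ for $i\ge0$. The *deadline* of $e$ at level $i$ is $\sup\{\tau\ge t_e:w_\tau(e)\ge y_i\}$. If there is no such $\tau$, then $e$ is ignored at that level. Each level keeps a list of the $2k$ items with the latest deadlines. Weights never exceed $\eta\Delta v$, so at most $1+\log_{1+\epsilon}\Delta$ lists are nonempty.

Given $O$ and $S$, discard the items of $O$ with weight below $\eta v$. Their total weight is at most $\epsilon v$. Every remaining item $o$ has a level $i$ with $y_i\le w_t(o)<(1+\epsilon)y_i$. First, let each $o$ that is in the list of its level represent itself. Such an item is faint, so it lies outside $S$.

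For any other $o$, the list of its level holds $2k$ items whose deadlines are no earlier than that of $o$. All of them have weight at least $y_i$ at time $t$. At most $k$ are in $S$, and at most $k-1$ already represent other items. We can therefore choose a new representative for $o$ outside $S$.

The set $B$ of representatives has $|B|\le|O|$ and $w_t(B)\ge(w_t(O)-\epsilon v)/(1+\epsilon)$, which suffices. ∎

## V. A Basic Streaming Algorithm

We next treat the non-decaying case, in which each item comes with a fixed probability $q_e$. Alg. 1 is a variant of SieveStreaming++ [2], [3]. It uses only reliable estimates, and it lets a threshold skip an initial part of the stream whose value is negligible (cf. [7]). Let $\Theta=\{(1+\epsilon)^i:i\in\mathbb Z\}$.

**Alg. 1: TrimSieve**

```
State: M = 0; S_θ = ∅ and U_θ = 0 for θ ∈ Θ (empty sets are not stored)
Procedure Feed(e, q_e)
1  M ← max{M, q_e f(e)}
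2  foreach θ ∈ Θ with M/(2k) ≤ θ ≤ M/(εk) and |S_θ| < k do
3      ĝ ← an estimate for (e, S_θ)
4      if ĝ ≥ θ then S_θ ← S_θ ∪ {e}, U_θ ← U_θ + ĝ
5  M ← max{M, max_θ U_θ}
6  Discard S_θ and U_θ for all θ < M/(2k)
```

For a set $Z$ of items, let $\mathrm{opt}(Z)=\max\{G_q(O):O\subseteq Z,\ |O|\le k\}$.

**Lemma 8.** *Suppose all estimates are reliable, and let $Z$ be the set of items fed so far. Then $M\le\mathrm{opt}(Z)\le3M$. Every $\theta\in\Theta$ with $\theta\ge M/(2k)$ satisfies*
$$\theta|S_\theta|\le U_\theta\le G_q(S_\theta).\tag{5}$$
*If in addition $|S_\theta|<k$, then every $O\subseteq Z$ with $|O|\le k$ satisfies*
$$(1-3\epsilon)G_q(O)\le U_\theta+\theta|O|+4\epsilon k\theta.\tag{6}$$

*Proof.* Inequality (5) follows from Line 4 and Lemma 4. Every value assigned to $M$ is therefore at most $\mathrm{opt}(Z)$. We prove (6) and $\mathrm{opt}(Z)\le3M$ together by induction on $|Z|$. Both are trivial for $Z=\emptyset$.

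Fix $\theta\ge M/(2k)$ with $|S_\theta|<k$. Let $Z_0$ consist of the items for which $\theta$ exceeded the upper limit in Line 2. Since $M$ never decreases, $Z_0$ is a prefix of the input, and every later item was tested against $\theta$.

Suppose $Z_0$ is nonempty. Let $e$ be its last item, and let $M'$ be the value of $M$ in Line 2 for $e$. By subadditivity and induction,
$$\mathrm{opt}(Z_0)\le\mathrm{opt}(Z_0\setminus\{e\})+q_ef(e)\le3M'+M'<4\epsilon k\theta.$$
So in all cases $G_q(O)\le G_q(O\setminus Z_0)+4\epsilon k\theta$. Applying Lemma 4 to $O\setminus Z_0$ proves (6).

If $M=0$, every singleton has value zero, and so $\mathrm{opt}(Z)=0$. Otherwise choose $\theta\in\Theta$ with $M/k<\theta\le(1+\epsilon)M/k$. Since $U_\theta\le M$, (5) gives $|S_\theta|<k$. By (6) and $\epsilon\le1/20$,
$$\mathrm{opt}(Z)\le\frac{1+(1+4\epsilon)(1+\epsilon)}{1-3\epsilon}\,M\le3M.\qquad∎$$

**Lemma 9.** *TrimSieve stores $O(k/\epsilon)$ items and makes at most $1+\log_{1+\epsilon}(2/\epsilon)$ estimates per item.*

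*Proof.* The second claim follows from the range in Line 2. After each call, $\theta|S_\theta|\le U_\theta\le M$, whether or not the estimates are reliable. Summing $M/\theta$ over $\theta\ge M/(2k)$ gives at most $2k(1+\epsilon)/\epsilon$. ∎

## VI. A Streaming Algorithm for Gradual Decays

### A. Basic Idea

Between two consecutive endpoints, all rounded probabilities are constant, so one TrimSieve instance can serve the whole interval. When a new endpoint splits an interval, we copy its instance. This copying step comes from [1] and [9]. In those works the endpoints are unaligned, so instances accumulate and must be pruned. Here Lemma 5 already bounds their number.

### B. Updating the Index Set

ASCIT keeps a set $I$ of future endpoints and an instance $\mathcal A_b$ for each $b\in I$. It also keeps a reserve $P$.

**Alg. 2: ASCIT**

```
1  I ← {∞}; A_∞ ← a new TrimSieve instance; P ← an empty reserve
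2  for t = 1, 2, ... do
3      Delete every b ≤ t from I, together with A_b; advance P to time t
4      foreach item e arriving at time t do
5          foreach endpoint b of e with b ∉ I do
6              A_b ← a copy of A_c, where c is the successor of b in I
7              I ← I ∪ {b}
8          foreach b ∈ I with b ≤ z_e do A_b.Feed(e, q(e, b − 1))
9          Update P with e
10     foreach pair (S_θ, U_θ) of A_{min I}, including the pair (∅, 0), do
11         B_θ ← the k − |S_θ| heaviest items of P \ S_θ (all, if fewer)
12         σ_θ ← U_θ + w_t(B_θ)
13     S_t ← S_θ ∪ B_θ for a pair with the largest σ_θ
```

**Lemma 10.** *After Line 3, and after each item is processed at time $t$, the following holds for every $\tau\ge t$. Let $b$ be the smallest element of $I$ greater than $\tau$. Then $\mathcal A_b$ is the result of running TrimSieve on exactly the processed items that are bright at $\tau$, with probabilities $q(\cdot,\tau)$.*

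*Proof.* The statement holds initially. Line 3 deletes no instance that serves a time $\tau\ge t$. Lines 6 and 7 only reassign some times from an instance to an identical copy.

When Line 8 runs, all endpoints of $e$ are in $I$. If $\tau<z_e$, then $b\le z_e$ and no endpoint of $e$ lies in $(\tau,b)$. So $e$ is fed to $\mathcal A_b$ with probability $q(e,b-1)=q(e,\tau)$. If $\tau\ge z_e$, then $b>z_e$ and $e$ is not fed to $\mathcal A_b$. ∎

### C. Theoretical Analysis

**Theorem 1.** *Run ASCIT on a gradual stream with a reserve of floor $v\ge0$. If all estimates are reliable, then at every time $t$,*
$$F_t(S_t)\ge(1/2-8\epsilon)\,\mathrm{OPT}_t-\epsilon v.$$

*Proof.* Assume $\mathrm{OPT}_t>0$, and write $q=q(\cdot,t)$. By Lemma 10, the instance used in Line 10 has processed exactly the bright items, with probabilities $q$. Since $q\le p(\cdot,t)$, Lemma 8 gives $M\le\mathrm{OPT}_t$. Choose $\theta\in\Theta$ with
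$$\frac{\mathrm{OPT}_t}{2k}\le\theta<(1+\epsilon)\frac{\mathrm{OPT}_t}{2k}.$$
Then $\theta\ge M/(2k)$, so Lemma 8 applies to $\theta$.

Split an optimal set into its bright part $O_1$ and its faint part $O_2$. Subadditivity gives $\mathrm{OPT}_t\le F_t(O_1)+w_t(O_2)$. Lemmas 1 and 5 give $G_q(O_1)\ge(1-\epsilon)F_t(O_1)$.

Let $B\subseteq P\setminus S_\theta$ be the set that Definition 3 provides for $O_2$ and $S_\theta$. Let $B'=\{u\in B:w_t(u)\ge\theta\}$. There are two cases.

**Case 1:** $|S_\theta|+|B'|\ge k$. Then $B_\theta$ consists of $k-|S_\theta|$ items of weight at least $\theta$. By (5), $\sigma_\theta\ge k\theta\ge\mathrm{OPT}_t/2$.

**Case 2:** $|S_\theta|+|B'|<k$. Then (6) applies to $O_1$. Also, $w_t(B_\theta)\ge w_t(B')\ge w_t(B)-\theta|O_2|$. Therefore
$$\begin{aligned}
\sigma_\theta&\ge(1-3\epsilon)G_q(O_1)-\theta|O_1|-4\epsilon k\theta+(1-\epsilon)w_t(O_2)-\epsilon v-\theta|O_2|\\
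&\ge(1-4\epsilon)\,\mathrm{OPT}_t-(1+4\epsilon)k\theta-\epsilon v\\
&\ge\Big(1-4\epsilon-\tfrac12(1+4\epsilon)(1+\epsilon)\Big)\mathrm{OPT}_t-\epsilon v\\
&\ge(1/2-7\epsilon)\,\mathrm{OPT}_t-\epsilon v.
\end{aligned}$$

In both cases, the largest score $\sigma$ is at least the last expression. By (5) and Lemma 6, $F_t(S_t)\ge\sigma/(1+\epsilon)\ge(1-\epsilon)\sigma$, and the theorem follows. ∎

**Theorem 2.** *On an $(m,J)$-gradual stream, ASCIT stores $O(m|J|k/\epsilon)$ items besides the reserve. It makes $O(m|J|\epsilon^{-1}\log(1/\epsilon))$ estimates per item, and reporting $S_t$ takes no oracle calls.*

*For any $\rho\in(0,1)$, the estimates for the $i$-th item can be computed with*
$$n_i=O\Big(\epsilon^{-4}\log\frac{i\,m|J|}{\epsilon\rho}\Big)$$
*oracle calls each and a workspace of $O(n_i)$ numbers, so that with probability at least $1-\rho$ all estimates in the entire run are reliable.*

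*Proof.* By Lemma 5, $|I|\le(m+1)|J|+1$. The bounds on items and estimates follow from Lemma 9, and Lines 10–13 use only stored values.

Before Line 8 runs for the $i$-th item, we know the bound $N_i=|I|(1+\log_{1+\epsilon}(2/\epsilon))$ on the number of its estimates. Compute each of them by (4), with $\beta=\rho/(2i^2N_i)$. The samples are fresh, so Lemma 3 applies conditionally on the past. The total failure probability is at most $\sum_i\rho/(2i^2)<\rho$. ∎

Combining the two theorems with Lemmas 2 and 7 gives our main results.

**Corollary 1.** *Suppose the decays are exponential with $r$ distinct rates. With probability at least $1-\rho$, ASCIT is a $(1/2-8\epsilon)$-approximation at all times. It stores $O(rk\epsilon^{-2}\log(k/\epsilon))$ items and makes $O(r\epsilon^{-2}\log(k/\epsilon)\log(1/\epsilon))$ estimates per item.*

**Corollary 2.** *Let $v>0$ be given, and let the item-specific decays belong to one of the classes below. With probability at least $1-\rho$, ASCIT is a $(1/2-9\epsilon)$-approximation at all times $t$ with $\mathrm{OPT}_t\ge v$. Besides a reserve of $O(k\epsilon^{-1}\log2\Delta)$ items, its costs are as follows.*

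| decays | stored items | estimates per item |
|---|---|---|
| exponential, any rates | $O(k\epsilon^{-2}K\log2\Lambda)$ | $O(\epsilon^{-2}K\log(1/\epsilon)\log2\Lambda)$ |
| positive log-convex, or Gaussian | $O(k\epsilon^{-2}K\log2L)$ | $O(\epsilon^{-2}K\log(1/\epsilon)\log2L)$ |
| convex | $O(k^2\epsilon^{-3}\log2L)$ | $O(k\epsilon^{-3}\log(1/\epsilon)\log2L)$ |

Running ASCIT with $\epsilon/10$ in place of $\epsilon$ gives the ratio $1/2-\epsilon$ in both corollaries.

**Remark.** The condition $\mathrm{OPT}_t\ge v$ holds whenever an item with $h_e(0)f(e)\ge v$ arrives at time $t$. If exact gains are available, as they are for an explicitly given coverage function, then ASCIT is deterministic.

## VII. Lower Bounds

### A. The Number of Stored Items

Here an algorithm may use unlimited computation and may know $f$ in advance. The only restriction is that an item it has dropped cannot appear in a later output.

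**Theorem 3.** *Fix $\alpha\in(0,1]$ and let $a=\lceil36/\alpha\rceil$. For all $r\ge1$ and $k\ge a^2$, there is a stream with at most one arrival per time step, a weighted coverage utility and $r$ distinct exponential rates, for which the following holds. Any algorithm with $\mathbb EF_t(S_t)\ge\alpha\,\mathrm{OPT}_t$ for all $t$ stores, at some time, at least*
$$\frac{\alpha}{12}\,rk\,\lfloor\log_{a^2}k\rfloor$$
*items in expectation.*

The idea is that redundant copies become useful as probabilities fall. We build groups with different amounts of redundancy, each of which is indispensable at some future time.

*Proof.* Let $s=\lfloor\log_{a^2}k\rfloor$ and $W_j=a^{-(2s+1)j}$. For $1\le j\le r$ and $1\le i\le s$, create $\lfloor ka^{-2i}\rfloor$ new points, each of weight $W_ja^i$. For each such point, create $a^{2i}$ items that cover only that point. These at most $k$ items form the group $X_{j,i}$. The utility of a set is the total weight that it covers.

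Let $N$ be the total number of items. They arrive at times $1,\dots,N$, and nothing arrives afterwards. Choose a positive integer $T$ with $a^{-2N/T}\ge1/2$, and put $T_j=T(2s+2)^j$. The items of $X_{j,i}$ have decaying function $h(x)=a^{-2x/T_j}$.

Fix $j$ and $i$. Put $t=N+iT_j$ and $Q=kW_ja^{-i}$. At time $t$, every item with the $j$-th rate has probability between $a^{-2i}/2$ and $a^{-2i}$. Each point of $X_{j,i}$ is therefore covered by the active part of that group with probability at least $1-\exp(-1/2)>1/3$. Hence
$$\mathrm{OPT}_t\ge\frac{ka^{-2i}}2\cdot W_ja^i\cdot\frac13=\frac Q6.$$

We now bound what each part of the stream can contribute at time $t$.

- An item of $X_{j,i}$ has $p(e,t)f(e)\le Q/k$.
- An item of $X_{j,i'}$ with $i'<i$ has $p(e,t)f(e)\le Q/(ak)$.
- The points of all groups $X_{j,i'}$ with $i'>i$ have total weight at most $kW_j\sum_{i'>i}a^{-i'}\le2Q/a$.
- An item with rate index $j'>j$ has $f(e)\le W_{j+1}a^s=W_ja^{-s-1}\le Q/(ak)$.
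- An item with rate index $j-d$, where $d\ge1$, has
$$p(e,t)f(e)\le W_j\,a^{(2s+1)d+s-2i(2s+2)^d}\le W_ja^{-i-1}=Q/(ak).$$
Here we used $2i(2s+2)^d\ge(4s+4)id\ge(2s+1)d+s+i+1$.

By subadditivity, every set $S$ of at most $k$ items satisfies
$$F_t(S)\le\frac Qk\,|S\cap X_{j,i}|+\frac{3Q}a.$$
Since $\mathbb EF_t(S_t)\ge\alpha Q/6$ and $3/a\le\alpha/12$, we get $\mathbb E|S_t\cap X_{j,i}|\ge\alpha k/12$. All these items were in memory at the end of time $N$. Summing over the $rs$ disjoint groups proves the theorem. ∎

For fixed $\epsilon$ and large $k$, the storage bound in Corollary 1 is thus optimal up to a constant factor. Even a single decay rate costs a factor $\Theta(\log k)$ over insertion-only streams, where $O(k/\epsilon)$ items suffice [3].

### B. The Approximation Ratio

We use the following result of Feldman et al. [4, Theorems 1.3 and 1.4]. For every $\gamma>0$ and all sufficiently large $k$, a one-pass $(1/2+\gamma)$-approximation for monotone submodular maximization with budget $k$ needs $\Omega(\gamma N/k^3)$ bits on insertion-only streams of $N$ items.

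**Corollary 3.** *Let $\gamma\in(0,1/2]$, and let $k$ be sufficiently large in terms of $\gamma$. A $(1/2+\gamma)$-approximation for CIT with one common exponential rate $\lambda$ needs $\Omega(\gamma^2/(\lambda k^3))$ bits as $\lambda\to0$.*

*Proof.* Present an insertion-only stream of $N=\lfloor\gamma/(2\lambda)\rfloor$ items, one per time step. At time $N$, all probabilities are at least $1-\gamma/2$. By Lemma 1, $(1-\gamma/2)f(S)\le F_N(S)\le f(S)$ for every $S$. The output at time $N$ therefore has ratio at least $(1/2+\gamma)(1-\gamma/2)\ge1/2+\gamma/2$ for $f$, and the quoted bound applies. ∎

## VIII. Related Work

**Streaming Submodular Optimization.** SieveStreaming [2] attains $1/2-\epsilon$ on insertion-only streams. Kazemi et al. [3] reduced its storage to $O(k/\epsilon)$ items, and Feldman et al. [4] proved the ratio optimal. For sliding windows, Epasto et al. [8] obtained $1/3-\epsilon$ with polylogarithmic overhead, and $1/2-\epsilon$ with space polynomial in the window length.

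**Submodular Optimization with Decays.** The closest work is [1], from which we take the model, the reduction to non-decaying instances and the use of segments. A later paper [10] studies probabilistic forgetting under the name of temporal bias. For deterministic item-specific lifespans, HistApprox [9] attains $1/3-\epsilon$ but stores all active items. Yang and Fan [11] give a $(1/2-\epsilon)$-approximation for an influence objective whose weights decay at one common exponential rate. There, the passage of time rescales the whole objective. In a PDS it changes which sets are best, as Theorem 3 shows. We know of no earlier $(1/2-\epsilon)$-approximation for CIT whose memory is polylogarithmic in the lifetime.

**Maintaining Time-Decaying Stream Aggregates.** Grouping time into blocks on which a decay is nearly constant is a classical idea for aggregates [12], [13]. Related ideas appear in slack windows [14] and in coresets for decaying streams [15]. Lemma 7(a) uses the time-invariant order of exponentially decaying weights, which also underlies forward decay [16]. Our additions are the use of aligned blocks of future time to share submodular computations, and the separate treatment of faint items. The latter makes the number of instances independent of the utility values.

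## IX. Conclusion

For exponential decays with $r$ distinct rates, core items can be tracked with the optimal ratio $1/2-\epsilon$. For fixed $\epsilon$ and large $k$, $\Theta(rk\log k)$ stored items are necessary and sufficient. Given a lower bound on the optimum, the same ratio holds for all gradual decays.

Our method does not handle abrupt decays such as sliding windows in small space. The streams of Theorem 3 have utility spread $k^{\Theta(r)}$, so that theorem does not settle the space needed when the spread is small. We have not optimized the dependence on $\epsilon$ or evaluated ASCIT experimentally.
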